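# Worst-Case Limits of Vocabulary Pruning Under Nested Mixed Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual vocabulary built by recursive clustering is a tree. Two histograms can be compared by combining their differences up this tree with $\ell_1$ and $\ell_2$ sums. We ask how many words such a distance needs in the worst case. For a flat vocabulary, $T$ words suffice for $T$ satisfiable pairwise constraints, and $O(k/\varepsilon^2)$ words preserve a $k$-dimensional subspace within a factor $1+\varepsilon$.

We show that both statements fail for hierarchies. At every fixed depth $h\ge2$, the worst-case number of words needed for $T$ constraints is $\Theta(T^h)$, even with a positive margin depending only on $h$. Some $k$-dimensional subspaces need $\Omega(k^h)$ words at a distortion $1+\varepsilon_h>1$. This holds even if the words may be replaced by arbitrary linear features, arranged in a new $\ell_1/\ell_2$ tree of any shape. If the depth may grow, then for every $\gamma\in(0,1)$ there is a fixed $\varepsilon>0$ at which the lower bounds become $\exp(T^{1-\gamma})$ and $\exp(k^{1-\gamma})$ for large $T$ and $k$.

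## 1. Introduction

Bag-of-words image representations use large vocabularies, and the cost of clustering and retrieval grows with their size. These vocabularies are often organized as trees [16]. Mallapragada, Jin and Jain [14] proposed to prune such a vocabulary by keeping a few words whose weighted distance satisfies given must-link and cannot-link constraints. They exploited the tree through the mixed norm $L_{1,2}$, and observed that about four fifths of the words could be removed.

In [14] the mixed norm penalizes the weights, while the distance itself is flat. In that setting a small vocabulary always exists: if $T$ constraints can be satisfied, Carathéodory's theorem shows that $T$ words suffice. Suppose instead that the hierarchy enters the distance, so that related words are pooled before their groups are compared. Is a small vocabulary still guaranteed?

This is also a basic question about dimension reduction. Every $k$-dimensional subspace of $\ell_1$ or $\ell_2$ is almost isometric to one that uses $O(k)$ coordinates [4, 18]. One may hope that spaces assembled from $\ell_1$ and $\ell_2$ sums behave similarly, at least when the coordinates can be rebuilt from scratch.

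We show that they do not. Below, $c>0$ is an absolute constant.

1. **Pairwise constraints (Theorem 1).** At depth $h\ge2$, $T^h$ words suffice for any $T$ satisfiable constraints. For $T\ge40h$, some instances with margin $c/h^3$ need $(cT/h^2)^h$ words.
2. **Arbitrary linear features (Theorem 2).** For $h\ge2$ and $k\ge16h$, some depth-$h$ tree has a subspace of dimension at most $k$ that needs $(ck/h^2)^h$ words at distortion $1+c/h^6$. The bound applies to every linear map into every $\ell_1/\ell_2$ tree.
3. **Fixed accuracy (Theorems 1 and 2).** For each $\gamma\in(0,1)$, there is an $\varepsilon>0$ depending only on $\gamma$ at which deep trees need $\exp(T^{1-\gamma})$ and $\exp(k^{1-\gamma})$ words respectively, for large $T$ and $k$.
4. **Large distortion (Theorem 3).** If words may only be selected and reweighted, depth $2r$ can require $\Omega(k^r)$ words at any fixed distortion.

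The proofs read a nested norm as a random walk down its tree. Preserving a few norms forces the walk to reveal certain labels at nodes of a prescribed kind, and in a prescribed order. The information revealed then adds up over the levels.

## 2. Related work

Norms of the kind studied here extend the group-LASSO norm [22], and appear as $L_p$-nested functions in [20]. Iterated $L_p(L_q)$ spaces are known to deteriorate with depth in other respects, such as their UMD constants [17].

For flat $\ell_2$ distances, Batson, Spielman and Srivastava [4] select $O(k/\varepsilon^2)$ coordinates. For $\ell_1$, the bounds of Bourgain, Lindenstrauss and Milman [7] and Talagrand [21] were recently improved to $O(k/\varepsilon^2)$ by Reis and Rothvoss [18].

The closest work concerns a single level of grouping. Jambulapati, Lee, Liu and Sidford [12] sparsify sums of norms and of their powers, and Manoj and Ovsiankin [15] treat block norms. These results count the retained *groups*. Applying [12] at every node leaves $k^{O(h)}$ words for fixed depth and accuracy. We know of no earlier result showing that the exponent must grow with the depth. Cascaded norms also admit short randomized sketches [2], but those decoders are not nested norms, so our bounds do not concern them.

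Lower bounds for finite subsets of $\ell_1$ were proved in [8], and Regev [19] obtained such bounds by adding up information across scales. We borrow this principle. The idea that an almost isometry nearly preserves disjoint supports is classical for $L_p$ [13, 1]. Lemma 7 is a variant of the Friedgut–Kalai–Naor theorem [10], and the dyadic comparisons in Lemma 6 come from monotonicity testing [9]. The upper bound in Theorem 1 iterates the Carathéodory argument used by Ball [3].

## 3. Problem formulation

A *vocabulary tree* is a finite rooted tree whose leaves are the words. Each internal node $v$, called a *gate*, has an exponent $p_v\in\{1,2\}$. For a vector $y$ indexed by the words, put $N_v(y)=|y_v|$ at a leaf, and
$$N_v(y)=\Big(\sum_{c\text{ child of }v}N_c(y)^{p_v}\Big)^{1/p_v}$$
at a gate. Let $N$ be the norm at the root. The tree is *alternating* if all leaves have the same depth and the exponent alternates from level to level. The distance of [14] corresponds to depth one, and $L_{1,2}$ to depth two.

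We consider two ways of reducing the vocabulary.

- A **pruning** is a weight vector $w\ge0$, and its size is the number of nonzero weights. It assigns two images the distance $N(w\circ(x-x'))$, where $\circ$ is the entrywise product. It *satisfies* a set of constraints if, for some threshold $b$, all must-link distances are at most $b$ and all cannot-link distances exceed $b$. The constraints have *margin* $\varepsilon$ if, with unit weights and some $b>0$, these distances are at most $b$ and at least $(1+\varepsilon)b$ respectively.
- A **re-encoding** of a subspace $X$ is a linear map $U$ from $X$ into any vocabulary tree, with norm $N'$. Its size is the number of leaves of that tree. It has *distortion* $R$ if $N(x)\le N'(Ux)\le R\,N(x)$ on $X$. Every pruning is a re-encoding.

We allow arbitrary vectors as differences $x-x'$, and this loses nothing. Replace each word $u$ by two sibling words carrying $\pm2^{-1/p}y_u$, where $p$ is the exponent of the parent. The norm is unchanged and the entries sum to zero, so a small multiple of the vector is a difference of histograms. Weights $w_\pm$ on the siblings act as the single weight $((w_+^p+w_-^p)/2)^{1/p}$.

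It is convenient to normalize the norm. Given $z>0$ with $N(z)=1$, define transition probabilities $\pi(c|v)=(N_c(z)/N_v(z))^{p_v}$. Put $\|f\|_v=|f_v|$ at a leaf and
$$\|f\|_v=\Big(\sum_c\pi(c|v)\,\|f\|_c^{p_v}\Big)^{1/p_v}$$
at a gate. By induction, $N(z\circ f)=\|f\|$, where $\|f\|$ is the value at the root. Conversely, any positive transition probabilities arise in this way, by taking $z$ to be the product of the numbers $\pi(c|v)^{1/p_v}$ along each path.

We call the result a *stochastic tree*. The *walk* is its random path from the root to a leaf, and $\pi(v)$ is the probability of visiting $v$. We write $\mathbb E_v$ for expectation given that $v$ is visited. At a gate, $\mathbb E$ applied to a quantity indexed by $c$ averages over the next child.

Induction with Jensen's and Minkowski's inequalities gives
$$\mathbb E_v|f|\le\|f\|_v\le(\mathbb E_vf^2)^{1/2},\tag{1}$$
$$\sum_j\|f_j\|_v^2\le\Big\|\Big(\sum_jf_j^2\Big)^{1/2}\Big\|_v^2.\tag{2}$$

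Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, except where $c$ names a child. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms.

## 4. Lower bound using labelled trees

Section 4.1 describes the hard instance and a family of tests. Section 4.2 shows that any labelled tree passing the tests is large. Section 4.3 extracts such labels from a re-encoding.

### 4.1. Construction

**Step 1: defects.** A *partition* is a finite family $e=(e_i)$ of nonnegative functions on the leaves with $\sum_ie_i=1$. Its *posterior* at $v$ is $P_v(i)=\mathbb E_ve_i$. Given a *type* $p\in\{1,2\}$, define
$$a_v(i)=\|e_i^{1/p}\|_v^p,\qquad d_v(e)=\Big|\sum_ia_v(i)-1\Big|.$$
By (1), $a_v\ge P_v$ for $p=1$ and $a_v\le P_v$ for $p=2$. Hence $d_v(e)=|a_v-P_v|_1$. The *defect* of $e$ is
$$D_v(e)=\min_{e'}\big(d_v(e')+\mathbb E_v|e-e'|_1\big),$$
where $e'$ ranges over partitions with the same index set. Taking $e'$ constant shows that $D_v\le2$. A gate is *matching* if $p_v=p$.

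**Step 2: tests.** Fix $h\ge2$, alternating exponents $p_1,\dots,p_h$, and a power of two $n\ge2$. Let $\mathcal H$ be the set of rows of an $n\times n$ Hadamard matrix, viewed as functions $\chi:[n]\to\{\pm1\}$.

Fix also a set $\mathcal L$ of *links*, which are ordered pairs $(l,m)\in[h]^2$ with $l-m$ odd. We always require $\mathcal L$ to contain all pairs with $|l-m|=1$.

A *labelling* of a stochastic tree assigns to each leaf values $I_l\in[n]$ and $B_l\in\{\pm1\}$ for $l\in[h]$. The tree may have any shape. The *tests* are the following partitions.

- **(T1)** For each $l$, the partition by the value of $I_l$ and the partition by the value of $B_l$. Both have type $p_l$.
- **(T2)** For each link with $m<l$ and each $\beta=\pm1$, the partition
$$e_i=\mathbf 1[I_l=i,\,B_m=\beta]+\tfrac1n\mathbf 1[B_m\ne\beta],\qquad i\in[n].$$
It has type $p_l$.
- **(T3)** For each link with $m>l$ and each $\chi\in\mathcal H$, the partition by the value of $B_m\chi(I_l)$. It has type $p_m$.

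A labelling is *$\varepsilon$-faithful* if three conditions hold at the root. Every test in (T1) and (T2) has defect at most $\varepsilon$. For each link in (T3), the average defect over $\chi$ is at most $\varepsilon$. The law of every $I_l$ is within $\varepsilon$ of uniform in $\ell_1$.

**Step 3: the source tree.** The source tree has depth $h$ and uniform transitions. A gate on level $l$ has exponent $p_l$, and its children are indexed by $(I_l,B_l)$. On the last level, the index also includes an extra sign $S$.

In the source tree, each part of a test with $q$ parts satisfies
$$\|e_i^{1/p}\|^p=1/q.\tag{3}$$
Indeed, at the deepest level on which the test depends, the gates are matching and the conditional mean of $e_i$ is $1/q$. The value is therefore the same at every gate on that level.

### 4.2. Theoretical analysis

We repeatedly use the fact that a nonnegative supermartingale starting below $\varepsilon$ ever exceeds $\delta$ with probability at most $\varepsilon/\delta$. The first lemma says that a posterior with small defect cannot jump at a non-matching gate.

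**Lemma 1.** *The defect $D_v(e)$ is a nonnegative supermartingale along the walk. Suppose it is at most $\varepsilon$ at the root, and let $0<\delta\le1$. With probability at least $1-3\varepsilon/\delta$, every step $v\to c$ from a non-matching gate has $|P_c-P_v|_1\le5\sqrt\delta$.*

*Proof.* At a matching gate, $a_v=\mathbb Ea_c$. At a non-matching gate, coordinatewise,
$$a_v=(\mathbb Ea_c^2)^{1/2}\ge\mathbb Ea_c\quad(p=1),\qquad a_v=(\mathbb E\sqrt{a_c})^2\le\mathbb Ea_c\quad(p=2).$$
Thus $d_v-\mathbb Ed_c=|a_v-\mathbb Ea_c|_1\ge0$. So $D_v$ is a minimum of supermartingales, and is one itself.

At a non-matching gate we also have
$$\mathbb E|\sqrt{a_c}-\sqrt{a_v}|_2^2\le2(d_v-\mathbb Ed_c).\tag{4}$$
For $p=2$, the left side equals $d_v-\mathbb Ed_c$. For $p=1$, use coordinatewise
$$\mathbb E(\sqrt{a_c}-\sqrt{a_v})^2\le\mathbb E(a_c-a_v)^2/a_v=2(a_v-\mathbb Ea_c),$$
the case $a_v=0$ being trivial.

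Let $e'$ attain the minimum at the root, and let $a$ now refer to $e'$. With probability at least $1-3\varepsilon/\delta$, two events hold. First, $d_v(e')+\mathbb E_v|e-e'|_1\le\delta$ along the whole walk. Second, by (4) and Markov's inequality, the sum of $|\sqrt{a_c}-\sqrt{a_v}|_2^2$ over the non-matching steps is at most $\delta$.

On these events $|P_v-a_v|_1\le\delta$ throughout. By Cauchy–Schwarz, $|a_c-a_v|_1\le3\sqrt\delta$ at each non-matching step. The claim follows. □

Partitions of different types move at different gates. The next lemma concludes that they are almost uncorrelated.

**Lemma 2.** *Let $e$ have type 1 and $\tilde e$ have type 2, with $D_v(e)+D_v(\tilde e)\le\delta$. Let $f$ be a sum of some parts of $e$, and $g$ a sum of some parts of $\tilde e$. Then $|\operatorname{Cov}_v(f,g)|\le C\sqrt\delta$.*

*Proof.* We may take $v$ to be the root and $\delta\le1$. Replacing both partitions by their minimizers changes the covariance by at most $2\delta$. So we may assume that $d_v(e),d_v(\tilde e)\le\delta$.

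Put $F_u=\|f\|_u$ and $G_u=\|\sqrt g\|_u^2$, both in $[0,1]$. The triangle inequality and (2) give, respectively,
$$0\le F_v-\mathbb Ef\le\delta,\qquad 0\le\mathbb Eg-G_v\le\delta.$$
The drifts $\alpha_u=F_u-\mathbb EF_c$ and $\beta_u=\mathbb EG_c-G_u$ are nonnegative. By telescoping, $\sum_u\pi(u)\alpha_u\le\delta$ and $\sum_u\pi(u)\beta_u\le\delta$.

At an $\ell_2$ gate, $\operatorname{Var}F_c=F_u^2-(\mathbb EF_c)^2\le2\alpha_u$. At an $\ell_1$ gate, $\operatorname{Var}G_c\le4\,\mathbb E(\sqrt{G_c}-\sqrt{G_u})^2=4\beta_u$. Telescoping $F^2$ and $G^2$ over all gates gives
$$\sum_u\pi(u)\operatorname{Var}F_c\le1+2\delta,\qquad\sum_u\pi(u)\operatorname{Var}G_c\le1.$$
Applying Cauchy–Schwarz separately to the two kinds of gates, we get $\sum_u\pi(u)|\operatorname{Cov}(F_c,G_c)|\le C\sqrt\delta$. Finally, telescoping $FG$ gives
$$|\mathbb E(fg)-F_vG_v|\le\sum_u\pi(u)\big(|\operatorname{Cov}(F_c,G_c)|+\alpha_u+\beta_u\big)\le C\sqrt\delta,$$
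and $|F_vG_v-\mathbb Ef\,\mathbb Eg|\le2\delta$. □

The choices made at non-matching gates can also be fixed in advance. Let $\omega$ choose a child at every non-matching gate, independently and according to $\pi$. Let $P_v^\omega$ be the posterior for a walk from $v$ that follows $\omega$ at those gates and moves randomly at the others. Averaging over $\omega$ recovers the original walk.

**Lemma 3.** $\mathbb E_\omega|P_v^\omega-P_v|_1\le C\sqrt{D_v(e)}$.

*Proof.* Passing to the minimizer, it suffices to prove the bound with $d_v$ in place of $D_v$. We claim that, coordinatewise,
$$\mathbb E_\omega(P_v^\omega)^2\le a_v^2\quad(p=1),\qquad\mathbb E_\omega\sqrt{P_v^\omega}\ge\sqrt{a_v}\quad(p=2).$$
Both are equalities at a leaf. They pass through a matching gate by Minkowski's inequality. They pass through a non-matching gate because the choice there is independent of the choices below it.

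For $p=1$, it follows that
$$\mathbb E_\omega|P_v^\omega-P_v|_1\le\sum_i\big(a_v(i)^2-P_v(i)^2\big)^{1/2}\le\sqrt{d_v(2+d_v)},$$
and $d_v\le2$ for a minimizer. For $p=2$, it follows that
$$\mathbb E_\omega|\sqrt{P_v^\omega}-\sqrt{P_v}|_2^2\le2\sum_i\big(P_v(i)-\sqrt{P_v(i)a_v(i)}\big)\le2d_v.$$
Cauchy–Schwarz finishes the proof. □

For the rest of this subsection, fix an $\varepsilon$-faithful labelling. Put $\delta=\varepsilon^{2/3}$ and $\eta=C_0\varepsilon^{1/3}$, where $C_0$ is a large absolute constant. Assume that $\eta<1/4$.

The bits $B_m$ will serve as clocks. Let $\kappa_m$ be the first node $v$ of the walk with $|\mathbb E_vB_m|\ge1/2$. Let $\kappa_0$ be the root and $\kappa_{h+1}$ the final leaf.

**Lemma 4.** *Let $(l,m)$ be a link, or let $l\in[h]$ and $m\in\{0,h+1\}$. With probability at least $1-\eta$, the following holds.*

*(a) If $m<l$, the posterior of $I_l$ is within $\eta$ of uniform in $\ell_1$ at every node up to and including $\kappa_m$.*

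*(b) If $m>l$, the posterior of $I_l$ at $\kappa_m$ gives some value probability at least $1-\eta$.*

*Proof.* The cases $m=0$ and $m=h+1$ are immediate. Otherwise, apply Lemma 1 to the tests for $I_l$, for $B_m$, and for this link, using the average defect in (T3). With probability $1-O(\varepsilon/\delta)$, these defects stay below $\delta$ and the jump bounds hold for $I_l$ and $B_m$. We work on this event.

(a) Suppose that $|\mathbb E_vB_m|\le3/4$, and fix $A\subseteq[n]$. Apply Lemma 2 to $\mathbf 1[B_m=\beta]$ and to the sum over $A$ of the parts of (T2). Their covariance is
$$\Pr\nolimits_v(B_m\ne\beta)\Big(\Pr\nolimits_v(I_l\in A,\,B_m=\beta)-\tfrac{|A|}n\Pr\nolimits_v(B_m=\beta)\Big).$$
The first factor is at least $1/8$. Summing the second factor over $\beta$ gives
$$\Big|\Pr\nolimits_v(I_l\in A)-|A|/n\Big|\le C\sqrt\delta.$$
This covers every node before $\kappa_m$.

If $\kappa_m$ is the root, the claim is part of faithfulness. Otherwise, consider the step into $\kappa_m$. If its gate has exponent $p_m$, the posterior of $I_l$ changes by at most $5\sqrt\delta$. If its gate has exponent $p_l$, the mean of $B_m$ changes by at most $5\sqrt\delta\le1/4$, so the preceding argument applies at $\kappa_m$ itself.

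(b) Work at $v=\kappa_m$, and abbreviate $B=B_m$ and $\chi=\chi(I_l)$. Since $\chi^2=1$,
$$(\mathbb E_vB)\big(1-(\mathbb E_v\chi)^2\big)=\operatorname{Cov}_v(B\chi,\chi)+(\mathbb E_v\chi)\operatorname{Cov}_v(B,\chi).$$
Lemma 2 bounds both covariances. Averaging over $\mathcal H$ with Jensen's inequality, and using $|\mathbb E_vB|\ge1/2$, we obtain
$$1-C\sqrt\delta\le\operatorname*{avg}_\chi(\mathbb E_v\chi)^2=\sum_i\Pr\nolimits_v(I_l=i)^2\le\max_i\Pr\nolimits_v(I_l=i).\qquad\square$$

A posterior cannot satisfy both conclusions of Lemma 4 at once. Hence, if $m<l<m'$ and the lemma applies to $(l,m)$ and $(l,m')$, then
$$\Pr(\kappa_m\text{ strictly precedes }\kappa_{m'})\ge1-2\eta.\tag{5}$$

Define *window $l$* to be the part of the walk from $\kappa_{l-1}$ to $\kappa_{l+1}$. It is empty if these nodes come in the wrong order. Let $\lambda_l$ be the product of $\pi(c|v)$ over the steps in this window with $p_v=p_l$. These steps must reveal $I_l$, which makes $\lambda_l$ small.

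**Lemma 5.** *For every $K\ge1$, $\Pr(\lambda_l>K/n)\le1/K+C\eta$.*

*Proof.* With probability $1-O(\eta)$, the node $v=\kappa_{l-1}$ has three properties:

- $\kappa_{l+1}$ does not strictly precede it;
- the posterior of $I_l$ at $v$ is within $\eta$ of uniform;
- the defect of $I_l$ at $v$ is at most $\delta$.

These properties depend only on $v$. Condition on such a node, and draw $\omega$ as in Lemma 3, for type $p_l$.

Given $\omega$, each possible value of $\kappa_{l+1}$ is reached with probability equal to its value of $\lambda_l$. So at most $n/K$ of these nodes have $\lambda_l>K/n$. At each of them take a most likely value of $I_l$, and let $A^\omega$ be the set of values obtained. By Lemma 3,
$$\Pr\nolimits_v(I_l\in A^\omega)=\mathbb E_\omega P_v^\omega(A^\omega)\le1/K+\eta+C\sqrt\delta.$$
If $\lambda_l>K/n$, then either $I_l\in A^\omega$ or the most likely value at $\kappa_{l+1}$ is wrong. By Lemma 4(b), the latter event has unconditional probability at most $2\eta$. □

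It remains to find many windows whose counted steps are disjoint. A union bound does this when $\varepsilon$ is small in terms of $h$. For fixed $\varepsilon$, we compare the clocks at all dyadic scales.

**Lemma 6.**

*(a) If $\varepsilon\le c/h^3$, a tree with an $\varepsilon$-faithful labelling has at least $\frac12(n/8h)^h$ leaves.*

*(b) For every $\gamma\in(0,1)$ there is an $\varepsilon>0$ with the following property. For $r\ge1$, $h=2^{r+1}-1$ and $n=16$, there is a set of $O(r2^r)$ links for which every tree with an $\varepsilon$-faithful labelling has at least $\frac12\cdot2^{2^{(1-\gamma)r-1}}$ leaves.*

*Proof.* (a) Take $K=8h$. By (5) and Lemma 5, with probability at least $1/2$, every $l$ has $\lambda_l\le8h/n$ and $\kappa_{l-1}$ before $\kappa_{l+1}$.

On this event, windows of the same parity are disjoint. Windows of opposite parity count gates with different exponents. Therefore the final leaf has probability at most $\prod_l\lambda_l\le(8h/n)^h$. Leaves of such small probability carry total mass at least $1/2$, which proves (a).

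(b) Write $t_j=\kappa_{2j}$ for $0\le j\le2^r$. Window $2j+1$ runs from $t_j$ to $t_{j+1}$.

Write each $j<2^r$ with $r$ binary digits, most significant first. For a position $s$, let $\mu$ be the number obtained by keeping the first $s-1$ digits of $j$ and appending $10\cdots0$. Say that $j$ *passes* position $s$ in either of two cases:

- its $s$-th digit is 0, and $t_{j+1}$ comes no later than $t_\mu$;
- its $s$-th digit is 1, and $t_\mu$ comes no later than $t_j$.

Each condition asks that $t_i$ come no later than $t_{i'}$ for some $i\le i'$. When $i<i'$, add the link $(2i+1,2i')$. This adds at most $r2^r$ links. By (5), each condition fails with probability at most $2\eta$.

Choose $\alpha\in(0,1/2)$ with $H(\alpha)+\alpha\le\gamma$, where $H$ is the binary entropy. Call $j$ *good* if $\lambda_{2j+1}\le1/2$ and $j$ fails at most $\alpha r$ positions. By Lemma 5 with $K=8$ and Markov's inequality,
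$$\Pr(j\text{ is not good})\le1/8+C\eta+2\eta/\alpha\le1/4,$$
provided $\varepsilon$ is small in terms of $\gamma$. So with probability at least $1/2$, at least half of the indices are good.

Classify the good indices by their set of failed positions and by their digits at those positions. There are at most $\sum_{i\le\alpha r}\binom ri2^i\le2^{\gamma r}$ classes. Hence some class has at least $2^{(1-\gamma)r-1}$ members.

Two members $j<j'$ of this class first differ at a position that both pass, and they have the same $\mu$ there. Thus $t_{j+1},t_\mu,t_{j'}$ occur in this order, and the two windows are disjoint. The final leaf therefore has probability at most $2^{-2^{(1-\gamma)r-1}}$. Conclude as in (a). □

### 4.3. Recovering labels from a linear map

A pruning inherits its labels from the source tree. A re-encoding has no labels, so we must construct them. The following lemma recognizes the standard basis vectors $\mathbf 1_i\in\mathbb R^n$.

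**Lemma 7.** *Let $u\in\mathbb R^n$ satisfy $\sum_iu_i=1$. Let $\phi$ be the mean of $\big||\langle\xi,u\rangle|-1\big|$ when $\xi$ has independent uniform signs. Let $\phi'$ be the same mean for independent signs with expectation $1/2$. Then*
$$\min_i|u-\mathbf 1_i|_2\le C(\phi+\phi').$$

*Proof.* For uniform signs, put $Q=\langle\xi,u\rangle^2-1$. Bonami's inequality [6] gives $\|Q\|_{L_4}\le3\|Q\|_{L_2}$, since $Q$ has degree two. By Hölder's inequality and then Cauchy–Schwarz,
$$\|Q\|_{L_2}\le C(\mathbb E|Q|^{1/2})^2\le C\phi(2+\phi).$$
On the other hand, if $u_i$ is a coordinate of largest modulus,
$$\mathbb EQ^2=(|u|_2^2-1)^2+2\Big(|u|_2^4-\sum_ju_j^4\Big)\ge(|u|_2^2-1)^2+2|u|_2^2(|u|_2^2-u_i^2).$$
If $\phi$ is below a small absolute constant, it follows that $u=\pm\mathbf 1_i+y$ with $|y|_2\le C\phi$. For larger $\phi$ the same is true, because Khintchine's inequality gives $|u|_2\le C(1+\phi)$.

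If the sign is positive, we are done. Otherwise $\sum_jy_j=2$. For the biased signs, $\langle\xi,u\rangle$ is then $1-\xi_i\in\{0,2\}$ plus a centered variable of variance at most $|y|_2^2$. Hence $\phi'\ge1-|y|_2$, and
$$|u-\mathbf 1_i|_2\le2+|y|_2\le2\phi'+3|y|_2.\qquad\square$$

Now take $p_h=1$. On the source tree, let $X_0$ be the span of all functions of $(I_l,B_m)$, over all links $(l,m)$. Put $X=X_0+SX_0$, so that $\dim X\le4n|\mathcal L|$.

**Lemma 8.** *Let $0<\varepsilon\le1/2$. Let $U$ map $X$ linearly to functions on a stochastic tree, with $U1=1$ and*
$$(1-\varepsilon)\|x\|\le\|Ux\|\le(1+\varepsilon)\|x\|\qquad(x\in X).$$
*Then that tree has a $C\sqrt\varepsilon$-faithful labelling.*

*Proof.* Put $\theta=8\sqrt\varepsilon$.

**Moduli.** We first show that
$$\big\||Uf|-|Ug|\big\|\le\theta\|f\|\qquad\text{whenever }f,g\in X_0\text{ and }|f|=|g|.\tag{6}$$
The last gates of the source average over $S$ in $\ell_1$, so $\|f\pm Sg\|=\|f\|$. Therefore
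$$M=\max(|Uf|,|U(Sg)|)=\tfrac12\big(|U(f+Sg)|+|U(f-Sg)|\big)$$
has norm at most $(1+\varepsilon)\|f\|$.

Since $M^2\ge(Uf)^2+(M-|Uf|)^2$, inequality (2) gives $\|M-|Uf|\|\le2\sqrt\varepsilon\|f\|$. The same bound holds with $U(Sg)$ in place of $Uf$. Hence $\big\||Uf|-|U(Sg)|\big\|\le4\sqrt\varepsilon\|f\|$. Applying this also to the pair $(g,g)$ proves (6).

**Labels.** Set $\hat B_m=\operatorname{sign}(UB_m)$, breaking ties arbitrarily. By (6), $\|UB_m-\hat B_m\|\le\theta$.

At each leaf, form the vector $u=(U\mathbf 1[I_l=i])_i$. Let $\hat I_l$ index the nearest standard basis vector, and put $\rho_l=|u-\mathbf 1_{\hat I_l}|_2$. For every sign vector $\xi$, we have $\langle\xi,u\rangle=U(\xi(I_l))$. By (6), the modulus of this function is within $\theta$ of $1$ in norm. Lemma 7 and the triangle inequality give $\|\rho_l\|\le C\theta$.

For a link $(l,m)$, define
$$u_i^\beta=U\mathbf 1[I_l=i,B_m=\beta],\qquad y_i^\beta=u_i^\beta-\mathbf 1[\hat I_l=i,\hat B_m=\beta],\qquad\rho=|y|_2.$$
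Khintchine's inequality gives $|u^\beta|_2\le C\,\mathbb E_\xi|U(\xi(I_l)\mathbf 1[B_m=\beta])|$ at each leaf. By (6), each modulus on the right is within $2\theta$ of $\mathbf 1[\hat B_m=\beta]$ in norm. So the function $\mathbf 1[\hat B_m\ne\beta]\,|u^\beta|_2$ has norm at most $C\theta$. Since $u=u^++u^-$, we have $\rho\le\rho_l+2|u^{-\hat B_m}|_2$. Thus $\|\rho\|\le C\theta$.

**Tests of type 2, and tests with two parts.** Let $e$ be a test in the source, and $\hat e$ the same test formed from the new labels. Put
$$\zeta=\Big(\sum_i\big\|U(e_i^{1/p})-\hat e_i^{1/p}\big\|^p\Big)^{1/p}.$$
By (3) and the triangle inequality, $\hat e$ has defect $O(\varepsilon+\zeta)$. We bound $\zeta$ in each case.

- For the test of $B_m$, $\zeta\le\theta$.
- For the test of $I_l$ with $p_l=2$, inequality (2) gives $\zeta\le\|\rho_l\|$.
- For (T2) with $p_l=2$, we have $\sqrt{e_i}=\mathbf 1[I_l=i,B_m=\beta]+n^{-1/2}\mathbf 1[B_m\ne\beta]$. So (2) gives $\zeta\le\|\rho\|+\theta$.
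- For (T3), $\zeta\le\|\sum_i\chi(i)(y_i^+-y_i^-)\|$. By orthogonality and (2), the average of $\zeta^2$ over $\chi$ is at most $2\|\rho\|^2$.

When $p_l=2$, the vector $(\|\mathbf 1[\hat I_l=i]\|)_i$ is also within $C\theta$ of the constant vector $n^{-1/2}$ in $\ell_2$. Squaring, and using $|a-P|_1=d$, shows that the law of $\hat I_l$ is within $C\theta$ of uniform.

**The remaining tests of type 1.** Let $p_l=1$, and take any link $(l,m)$. We have
$$|u_i^+|+|u_i^-|=\max\big(|U\mathbf 1[I_l=i]|,\ |U(B_m\mathbf 1[I_l=i])|\big).$$
By (3) and (6), this function has norm at most $(1+\varepsilon+\theta)/n$. At each leaf, $|y|_1\le\sum_{i,\beta}|u_i^\beta|-1+2\rho$. So (1) gives $\mathbb E|y|_1\le C\theta$.

It follows that $\mathbb E|Ue-\hat e|_1\le C\theta$ for the test of $I_l$ and for the tests (T2). Here $Ue=(Ue_i)_i$, and its entries sum to one. Define the partition
$$e_i'=|Ue_i|\Big/\sum_j|Ue_j|.$$
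Since $e_i'\le|Ue_i|$, equation (3) gives $d(e')\le\varepsilon$ at the root. Also $|e'-\hat e|_1\le2|Ue-\hat e|_1$. Hence $\hat e$ has defect $O(\theta)$.

Finally, $\Pr(\hat I_l=i)\le(1+\varepsilon)/n+\mathbb E(|y_i^+|+|y_i^-|)$. Summing the excess over $i$ shows that the law of $\hat I_l$ is within $C\theta$ of uniform. □

## 5. Main results and discussion

### 5.1. Pairwise constraints

The first theorem determines the worst-case vocabulary size at every fixed depth, up to a constant factor.

**Theorem 1.**

*(a) In a tree of depth at most $h$, any $T\ge1$ constraints satisfied by some pruning are satisfied by one of size at most $T^h$.*

*(b) Let $h\ge2$ and $T\ge40h$, and fix either exponent for the root. There are an alternating tree of depth $h$ and at most $T$ constraints, with margin $c/h^3$, such that every satisfying pruning has size at least $(cT/h^2)^h$.*

*(c) For every $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that, for all large $T$, some alternating tree and at most $T$ constraints with margin $\varepsilon$ force size at least $\exp(T^{1-\gamma})$.*

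*Proof.* (a) Let $\Delta_1,\dots,\Delta_T$ be the weighted differences. At a gate $v$, the vector $(N_v(\Delta_t)^{p_v})_{t\le T}$ is the sum of the vectors $(N_c(\Delta_t)^{p_v})_{t\le T}$ of its children. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $T$ of them. Multiply the weights below each child by the $p_v$-th root of its coefficient. Doing this from the bottom up preserves all $T$ distances and leaves at most $T^h$ words.

(b), (c) Use the source tree, identifying a function $x$ with the vector $z\circ x$ as in Section 3. Consider the constant function $1$ and the functions $e_i^{1/p}$ from all tests. There are at most $1+h(n+2)+2n|\mathcal L|\le5n|\mathcal L|$ of them.

For each such $x$, impose a must-link constraint with difference $x/\|x\|$ and a cannot-link constraint with difference $(1+\varepsilon)x/\|x\|$. These constraints have margin $\varepsilon$.

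A satisfying pruning $w$ multiplies all these norms by factors in $(b/(1+\varepsilon),b]$. Delete the words of weight zero, and make the remaining tree stochastic using $w\circ z/N(w\circ z)$. Each test function then keeps its norm within a factor $1\pm\varepsilon$. By (3) and the identity $|a-P|_1=d$, the inherited labelling is $C\varepsilon$-faithful.

For (b), use only the adjacent links, so that there are at most $20nh$ constraints. Choose $n\in[T/40h,\,T/20h]$ and apply Lemma 6(a).

For (c), apply Lemma 6(b) with $\gamma/2$. There are $O(r2^r)$ constraints, so we can choose $r$ with $2^r\ge cT/\log T$. □

### 5.2. Arbitrary linear features

The next theorem allows the vocabulary to be rebuilt entirely. Its upper bound is a direct consequence of [12], included for comparison.

**Theorem 2.**

*(a) Let $h\ge2$ and $k\ge16h$. There are an alternating tree of depth $h$, with $\ell_1$ gates on its last level, and a subspace of dimension at most $k$, such that every re-encoding of distortion $1+c/h^6$ has size at least $(ck/h^2)^h$.*

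*(b) For every $\gamma\in(0,1)$ there is an $\varepsilon>0$ with the following property. For all large $k$, some alternating tree has a subspace of dimension at most $k$ whose re-encodings of distortion $1+\varepsilon$ all have size at least $\exp(k^{1-\gamma})$.*

*(c) For $k\ge2$ and $0<\varepsilon\le1/2$, every $k$-dimensional subspace in a tree of depth at most $h$ has a pruning of distortion $1+\varepsilon$ and size at most*
$$\big(C(h/\varepsilon)^2k^{3/2}\log^5(kh/\varepsilon)\big)^h.$$

*Proof.* (a), (b) Take the subspace $X$ of Section 4.3, and a re-encoding $U$ of distortion $1+\varepsilon$. After an arbitrarily small perturbation, we may assume that $U1$ has no zero entry. Make the target tree stochastic using $|U1|/N'(U1)$, and replace $Ux$ by the entrywise ratio $Ux/U1$. The new map satisfies the hypothesis of Lemma 8 with $2\varepsilon$. The target therefore has a $C\sqrt\varepsilon$-faithful labelling.

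For (a), use the adjacent links, so that $\dim X\le8nh$. Choose $n\in[k/16h,\,k/8h]$ and apply Lemma 6(a). For (b), apply Lemma 6(b) with $\gamma/2$, noting that $\dim X=O(r2^r)$.

(c) Theorems 1.1 and 1.7 of [12] give the following. For $p\in\{1,2\}$ and $0<\delta\le1/2$, any finite sum of $p$-th powers of seminorms on $\mathbb R^k$ is approximated within $1\pm\delta$ by a nonnegative reweighting of at most $C\delta^{-2}k^{3/2}\log^5(k/\delta)$ of its terms. Apply this at every gate, from the bottom up, with $\delta=c\varepsilon/h$. Then rescale. □

### 5.3. Large distortion

For pruning, the exponent grows with depth even when the permitted distortion is large. This has a separate, elementary proof.

**Theorem 3.** *Let $R\ge1$, let $r\ge1$ be an integer, and put $q=\lceil9r^2R^2\rceil$. For every $k\ge2q^r$, some alternating tree of depth $2r$ has a subspace of dimension at most $k$ whose prunings of distortion $R$ all have size at least $(k/4rq^2)^r$.*

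*Proof.* Put $n=\lfloor k/2rq\rfloor\ge k/4rq$. The tree has $r$ stages. Stage $t$ consists of $\ell_2$ gates with children indexed by $J_t\in[q]$, followed by $\ell_1$ gates with children indexed by $I_t\in[n]$.

Take the span of the functions $\mathbf 1[J=j]$ for $j\in[q]^r$, and of the functions $\mathbf 1[J_t=j,I_t=i]$. Its dimension is at most $q^r+rqn\le k$. We use the unnormalized norm $N$.

Let $w$ be a pruning of distortion $R$. On $\{J=j\}$, each $\ell_2$ gate has at most one nonzero input. So $N(w\circ\mathbf 1[J=j])$ is the sum of the weights there, and it must be at least $n^r$. Summing over $j$ gives $|w|_1\ge(qn)^r$.

Now perform rounds $t=r,\dots,1$. In round $t$, delete all surviving words below each $\ell_1$ gate of stage $t$ that has at most $n/q$ surviving children. Let $w^t$ be the part of $w$ deleted in that round. If any word survives all rounds, then at least $(n/q)^r$ words do. It therefore suffices to prove that $\sum_t|w^t|_1<(qn)^r$.

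Choose $\varphi:[q]\to[n]$ uniformly at random, and put $x=n\,\mathbf 1[I_t=\varphi(J_t)]$. This function belongs to the subspace, and $N(x)=q^{r/2}n^r$.

At an $\ell_2$ gate $v$ of stage $t$, let $y_{j,i}$ be the norm of $w^t$ at grandchild $(j,i)$. For each $j$, at most $n/q$ of these numbers are nonzero. So with probability at least $(1-1/q)^{q-1}\ge1/e$, we have $y_{j',\varphi(j')}=0$ for all $j'\ne j$. This event is independent of $\varphi(j)$. Hence
$$\mathbb EN_v(w^t\circ x)=n\,\mathbb E\Big(\sum_jy_{j,\varphi(j)}^2\Big)^{1/2}\ge\frac1e\sum_{j,i}y_{j,i}.$$
On each of the other $r-1$ levels of $\ell_2$ gates, use $|\cdot|_2\ge q^{-1/2}|\cdot|_1$. This gives
$$e^{-1}q^{-(r-1)/2}|w^t|_1\le\mathbb EN(w^t\circ x)\le\mathbb EN(w\circ x)\le Rq^{r/2}n^r.$$
Thus $|w^t|_1\le(eR/\sqrt q)(qn)^r<(qn)^r/r$, as required. □

### 5.4. Discussion

The lower bounds concern the existence of a small vocabulary. They therefore apply to online and batch learners alike, whatever their running time. They are worst-case statements about nested distances, and do not conflict with the experiments in [14], which use a flat distance.

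Theorem 2 requires a linear map and a distortion close to one. Theorem 3 allows large distortion, but only for pruning. We do not know whether the exponent grows with depth for re-encodings of arbitrary fixed distortion. For subspaces at fixed depth and sufficiently small fixed $\varepsilon$, our bounds place the worst-case exponent between $h$ and $3h/2$. For pairwise constraints it is exactly $h$.

## 6. Summary and conclusions

We have shown that the dimension reduction available in $\ell_1$ and in $\ell_2$ does not survive their nesting. At fixed depth $h$, satisfying $T$ pairwise constraints takes $\Theta(T^h)$ words in the worst case. Preserving a $k$-dimensional subspace to a small fixed accuracy can take $\Omega(k^h)$ words, even with new linear features and a new $\ell_1/\ell_2$ tree. For unrestricted depth, the required size can be nearly exponential at a fixed accuracy. A polynomial guarantee for pruning such distances must therefore bound the depth, make further assumptions about the data, or accept a coarser approximation.
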